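\documentclass[aps,prx,reprint,nofootinbib,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\DeclareMathOperator{\trace}{Tr}
\newcommand{\Tr}[1]{\trace\left[#1\right]}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\M}{\mathcal{M}}
\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}

\begin{document}

\title{Extremality of stabilizer states from a fixed-point identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Bu's extremality theorem for stabilizer states:
a convex function of a multi-qudit state, invariant under local unitaries,
does not increase when the state is replaced by its mean state.
We observe that the mean state of $\rho$ is fixed by the channel that
measures and re-prepares in the Pauli orbit of $\rho$, and is therefore a
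mixture of that orbit. The proof rests on one calculation in the Pauli
basis. It uses neither Clifford unitaries nor the group structure of the
stabilizer, and it is the same for every local dimension $d\geq 2$, prime
or composite.
\end{abstract}

\maketitle

\section{Introduction}

Stabilizer states are specified by the Pauli operators that fix them. This
compact description was developed for quantum error
correction~\cite{Gottesman97}, and it also explains why Clifford circuits
with stabilizer inputs and Pauli measurements can be simulated efficiently
on a classical computer~\cite{Gottesman98}.

In several respects these states are the finite-dimensional counterparts
of Gaussian states~\cite{Gross06,BGJ23a,BGJ23b}. One of them is
extremality. At fixed covariance matrix, Gaussian states have the largest
entropy~\cite{Holevo99}, and Wolf, Giedke and Cirac extended this to a
broad class of functionals by a central limit argument~\cite{Wolf06}.
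For qudits of prime dimension, Bu, Gu and Jaffe attached to each state
$\rho$ a stabilizer state $\M(\rho)$, its mean state, and proved a maximum
entropy principle and a central limit theorem for
it~\cite{BGJ23a,BGJ23b}. Bu then obtained the general inequality
$F(\rho)\geq F(\M(\rho))$ for every convex $F$ invariant under local
unitaries (Theorem 4 of Ref.~\cite{Bu24}).

The inequality is immediate once $\M(\rho)$ is known to be a mixture of
Pauli conjugates of $\rho$, so the work lies in finding that mixture.
References~\cite{BGJ23b,Bu24} find it through the structure theory of
stabilizers. They show that the Pauli operators whose expectation has
modulus one form a commuting group, map its generators to
$Z_1,\dots,Z_r$ by a Clifford unitary, depolarize the other $n-r$ qudits,
and return to the original frame using the Clifford covariance of $\M$.

In this work, we keep Bu's final appeal to convexity and replace everything
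before it. We write down a channel whose outputs are, by its very form,
mixtures of Pauli conjugates of $\rho$. One calculation shows that
$\M(\rho)$ is a fixed point of this channel, and a fixed point is in
particular an output.

The channel itself is well known. Up to normalization it is the frame
operator of a Weyl--Heisenberg covariant measurement, and its
diagonalization is a standard identity of quantum harmonic
analysis~\cite{Werner84,DAriano04}, which we rederive in one line. Nicola
has used related phase-space methods to study stabilizer states and the
Wehrl entropy~\cite{Nicola24}. The idea of reaching $\M(\rho)$ by repeated
multiplication of characteristic functions comes from the central limit
theorem of Refs.~\cite{BGJ23a,BGJ23b}. Our contribution is the observation
that this channel proves the extremality theorem with no structure theory.

\section{Preliminary}

Let $d\geq 2$ be any integer and $\omega=e^{2\pi i/d}$. We write
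$D(\mathcal{H})$ for the set of states on a Hilbert space $\mathcal{H}$.
On $\mathbb{C}^d$, let $X\ket{k}=\ket{k+1}$ and $Z\ket{k}=\omega^k\ket{k}$
for $k\in\mathbb{Z}_d$. To a point $\vec x=(\vec p,\vec q)$ of
$V^n=\mathbb{Z}_d^n\times\mathbb{Z}_d^n$ we attach the Pauli operator
\begin{equation*}
w(\vec x)=c(\vec x)\,Z^{p_1}X^{q_1}\otimes\cdots\otimes Z^{p_n}X^{q_n}.
\end{equation*}
The phases $c(\vec x)$ may follow any convention with $w(\vec 0)=I$.

Since $Z^pX^q$ is traceless unless $p=q=0$, the $d^{2n}$ Pauli operators
form an orthogonal basis of the operators on $n$ qudits. Thus a state
$\rho$ expands as
\begin{equation}\label{eq:expand}
\rho=\frac{1}{d^n}\sum_{\vec x\in V^n}\Xi_\rho(\vec x)\,w(\vec x),
\end{equation}
where $\Xi_\rho(\vec x)=\Tr{\rho\, w(\vec x)^\dag}$ is its characteristic
function. We have $\Xi_\rho(\vec 0)=1$, and $|\Xi_\rho(\vec x)|\leq 1$
because $w(\vec x)$ is unitary.

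The mean state~\cite{BGJ23a,BGJ23b} is defined by keeping the terms of
Eq.~\eqref{eq:expand} that attain this bound:
\begin{equation}\label{eq:mean}
\M(\rho)=\frac{1}{d^n}\sum_{\vec x:\,|\Xi_\rho(\vec x)|=1}
\Xi_\rho(\vec x)\,w(\vec x).
\end{equation}
The set $G_\rho$ of Pauli operators appearing here is called the stabilizer
group of $\rho$. We assume nothing about $\M(\rho)$ beyond
Eq.~\eqref{eq:mean}, not even that it is positive.

For $\vec x=(\vec p,\vec q)$ and $\vec y=(\vec u,\vec v)$, put
$[\vec y,\vec x]=\vec u\cdot\vec q-\vec v\cdot\vec p$. The relation
$ZX=\omega XZ$ gives
$w(\vec y)w(\vec x)w(\vec y)^\dag=\omega^{[\vec y,\vec x]}w(\vec x)$.
Hence the Pauli conjugates
$\rho_{\vec y}:=w(\vec y)\rho\, w(\vec y)^\dag$ have the expansion
\begin{equation}\label{eq:orbit}
\rho_{\vec y}=\frac{1}{d^n}\sum_{\vec z\in V^n}
\omega^{[\vec y,\vec z]}\,\Xi_\rho(\vec z)\,w(\vec z).
\end{equation}
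Finally, summing a geometric series in each coordinate of $\vec y$ gives
\begin{equation}\label{eq:geom}
\frac{1}{d^{2n}}\sum_{\vec y\in V^n}\omega^{[\vec y,\vec x]}
=\delta_{\vec x,\vec 0}.
\end{equation}

\section{Main results}

We state the theorem, illustrate it, and compare the ways of proving it.
The complete proof is in Appendix~\ref{app:proof}.

\medskip
\textbf{\textit{Extremality of stabilizer states from a fixed point.---}}
The inequality below is Theorem 4 of Ref.~\cite{Bu24}. The identity before
it is how we prove it.

\begin{thm}[\textbf{General result}]\label{thm:main}
Let $\rho$ be an $n$-qudit state of any local dimension $d\geq2$. Then
$\M(\rho)$ is a state, and it equals the convex combination
\begin{equation}\label{eq:fixed}
\M(\rho)=\frac{1}{d^n}\sum_{\vec y\in V^n}
\Tr{\rho_{\vec y}\,\M(\rho)}\rho_{\vec y}.
\end{equation}
Consequently, for any division of the qudits into subsystems
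$\mathcal{H}_1,\dots,\mathcal{H}_m$, every convex function
$F:D(\bigotimes_i\mathcal{H}_i)\to\mathbb{R}$ invariant under local
unitaries satisfies
\begin{equation}\label{eq:main}
F(\rho)\geq F(\M(\rho)).
\end{equation}
\end{thm}

Equation~\eqref{eq:fixed} says that $\M(\rho)$ is fixed by the linear map
\begin{equation}\label{eq:channel}
\Lambda(\tau)=\frac{1}{d^n}\sum_{\vec y\in V^n}
\Tr{\rho_{\vec y}\,\tau}\rho_{\vec y}.
\end{equation}
This map performs the measurement $\{d^{-n}\rho_{\vec y}\}$ and prepares
$\rho_{\vec y}$ on outcome $\vec y$. It multiplies each $w(\vec x)$ by
$|\Xi_\rho(\vec x)|^2$, so it leaves every term of Eq.~\eqref{eq:mean}
unchanged.

The identity also shows that the hypotheses on $F$ can be relaxed.
Inequality~\eqref{eq:main} holds as soon as $F$ is invariant under Pauli
conjugation and quasi-convex, meaning that its sublevel sets are convex.

\medskip
\textbf{Example: Information and correlation measures--}
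As in Ref.~\cite{Bu24}, we may take $F$ to be minus the von Neumann entropy
of a subsystem, minus the conditional von Neumann entropy, or a convex
entanglement measure $E$. This gives
\begin{align*}
S(A)_\rho&\leq S(A)_{\M(\rho)},\\
S(A|B)_\rho&\leq S(A|B)_{\M(\rho)},\\
E(\rho)&\geq E(\M(\rho)).
\end{align*}

\medskip
\textbf{Example: Composite dimension--}
Take $n=1$, $d=4$ and $\rho=\frac23\proj{0}+\frac13\proj{2}$. Then
$G_\rho=\{I,Z^2\}$ up to phases. The operator $Z^2$ has two distinct
eigenvalues and $Z$ has four, so no unitary conjugates $Z^2$ to a multiple
of $Z$. The normal form used in Ref.~\cite{Bu24} is therefore unavailable
here, although the theorem is stated there for all $d$. (See
Ref.~\cite{Gheorghiu14} for normal forms in composite dimension.)
Equation~\eqref{eq:fixed} applies as it stands. It puts weight $1/8$ on
each of the eight points $(p,q)$ with $q$ even, and reads
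\begin{equation*}
\M(\rho)=\tfrac12\proj{0}+\tfrac12\proj{2}
=\tfrac12\rho+\tfrac12X^2\rho X^{-2}.
\end{equation*}

\medskip
\textbf{\textit{Comparison with other proofs.---}}
Besides the normal-form proof, there is a route that a reader familiar with
stabilizer codes may think of, and which we regard as folklore: average
$\rho$ over the set $G_\rho^\perp$ of Pauli operators commuting with
$G_\rho$. This avoids Clifford unitaries and works for all $d$. However, one
must still show that $|\Xi_\rho(\vec x)|=1$ confines $\rho$ to an
eigenspace of $w(\vec x)$, deduce that $G_\rho$ is a group up to phases,
and apply the duality $G_\rho^{\perp\perp}=G_\rho$.

The fixed-point proof needs none of these steps, because it never has to
determine which conjugates occur in the mixture. Its weights are
nonnegative simply because they are overlaps of states.
Table~\ref{tab:compare} lists what each proof uses.

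\begin{table}[!htbp]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & Normal & Average & This\\
Ingredient & form~\cite{Bu24} & over $G_\rho^\perp$ & work\\
\hline
Equality case of $|\Xi_\rho|\leq1$ & yes & yes & no\\
$G_\rho$ is a group & yes & yes & no\\
Clifford normal form & yes & no & no\\
$G_\rho^{\perp\perp}=G_\rho$ & no & yes & no\\
A sum of roots of unity & yes & yes & yes\\
$t^k\to0$ for $0\leq t<1$ & no & no & yes\\
\hline
\end{tabular}
\caption{\label{tab:compare}Ingredients of three proofs of
inequality~\eqref{eq:main}. The last row serves only to verify that
$\M(\rho)$ is a state.}
\end{table}

\section{Conclusion and Discussion}

We have derived Bu's extremality theorem from the fact that the mean state
survives one round of measurement and preparation in the Pauli orbit of
$\rho$. The argument treats qubits and qudits of every dimension alike. It
requires no continuity of $F$, since $F$ is applied only to the finite
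mixture in Eq.~\eqref{eq:fixed}.

The map $\Lambda$ differs from the quantum convolution of
Refs.~\cite{BGJ23a,BGJ23b}. Our argument therefore does not address the
question raised in Ref.~\cite{Bu24} of whether the entanglement of
formation is monotone under that convolution.

\clearpage
\onecolumngrid
\appendix

\section{Extremality of stabilizer states from a fixed point}
\label{app:proof}

\begin{thm*}[Restatement of Theorem~\ref{thm:main}]
For every $n$-qudit state $\rho$ with $d\geq2$, the operator $\M(\rho)$ is
a state and equals the convex combination~\eqref{eq:fixed}. Consequently,
$F(\rho)\geq F(\M(\rho))$ for every convex $F$ invariant under local
unitaries, for any division of the qudits into subsystems.
\end{thm*}

\begin{proof}
Let $\Lambda$ be the linear map in Eq.~\eqref{eq:channel}. Since
$\rho_{\vec y}$ is Hermitian, Eq.~\eqref{eq:orbit} gives
$\Tr{\rho_{\vec y}\,w(\vec x)}=\overline{\Xi_{\rho_{\vec y}}(\vec x)}
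=\omega^{-[\vec y,\vec x]}\,\overline{\Xi_\rho(\vec x)}$.
Hence, by Eqs.~\eqref{eq:orbit} and \eqref{eq:geom},
\begin{equation}\label{eq:eigen}
\Lambda(w(\vec x))
=\frac{\overline{\Xi_\rho(\vec x)}}{d^{2n}}
\sum_{\vec y,\vec z\in V^n}\omega^{[\vec y,\vec z-\vec x]}\,
\Xi_\rho(\vec z)\,w(\vec z)
=|\Xi_\rho(\vec x)|^2\,w(\vec x).
\end{equation}
So $\Lambda$ fixes $I$ and rescales the other Pauli operators, which are
traceless. It therefore preserves the trace. If $\tau$ is a state, the
weights $d^{-n}\Tr{\rho_{\vec y}\,\tau}$ are nonnegative and sum to
$\Tr{\Lambda(\tau)}=1$. Thus $\Lambda$ sends every state to a convex
combination of the states $\rho_{\vec y}$.

By Eq.~\eqref{eq:eigen} and $|\Xi_\rho|\leq1$,
\begin{equation*}
\Lambda(\M(\rho))=\M(\rho)
\qquad\text{and}\qquad
\Lambda^k(\rho)=\frac{1}{d^n}\sum_{\vec x\in V^n}
|\Xi_\rho(\vec x)|^{2k}\,\Xi_\rho(\vec x)\,w(\vec x)
\xrightarrow{\;k\to\infty\;}\M(\rho).
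\end{equation*}
The second relation shows that $\M(\rho)$ is a state, being a limit of
states. The first is then Eq.~\eqref{eq:fixed}, and its weights
$\lambda_{\vec y}=d^{-n}\Tr{\rho_{\vec y}\,\M(\rho)}$ form a probability
distribution.

Each $w(\vec y)$ is a tensor product of single-qudit unitaries, so
$F(\rho_{\vec y})=F(\rho)$. Convexity now gives
\begin{equation*}
F(\M(\rho))\leq\sum_{\vec y\in V^n}\lambda_{\vec y}\,F(\rho_{\vec y})
=F(\rho).\qedhere
\end{equation*}
\end{proof}

\section{The mean state as a stabilizer state}

Reference~\cite{Bu24} describes $\M(\rho)$ as the stabilizer state with the
same stabilizer group as $\rho$, quoting this fact from
Refs.~\cite{BGJ23a,BGJ23b}. The proof above does not use it. For
completeness we recall the standard argument (cf.\ Sec.~3 of
Ref.~\cite{BGJ23b}) in a form valid for all $d$. By a stabilizer state we
mean the normalized projector onto the common fixed space of an abelian
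group of Pauli operators with phases.

The equality $G_{\M(\rho)}=G_\rho$ is clear from Eq.~\eqref{eq:mean}. For a
unitary $g$ we have
$\|(g-I)\rho^{1/2}\|_2^2=2-2\,\mathrm{Re}\Tr{\rho g}$, so $g\rho=\rho$ if
and only if $\Tr{\rho g}=1$. Hence the summands
$\Xi_\rho(\vec x)w(\vec x)$ of Eq.~\eqref{eq:mean} are exactly the phase
multiples $g$ of Pauli operators with $g\rho=\rho$, and they form a finite
group. This group is abelian: any two of its elements satisfy $gh=c\,hg$
for a scalar $c$, and applying both sides to $\rho$ gives $c=1$. The
average of a finite group of unitaries is the projector onto their common
fixed space, and $\M(\rho)$ is the multiple of this projector with trace
one.

\end{document}
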